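\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\F}{\mat{F}}
\newcommand{\G}{\mat{G}}
\newcommand{\X}{\mat{X}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
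\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rdeg}{rdeg}

\title{Faster Deterministic Computation of the Rank Profiles\\ of a Polynomial Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F\in\K[x]^{m\times n}$ be a nonzero matrix of rank $r$ and degree at most
$d\ge1$, over any field $\K$. We give deterministic algorithms for its rank
profile matrix, which determines the row and column rank profiles of all its
leading submatrices. Given an upper bound $\rho$ on $r$, we use
$\sO((mn+(m+n)\rho^{\omega-1})d)$ operations in $\K$, where $\omega$ is a
feasible exponent for matrix multiplication. Given no information on $r$, we use
$\sO(\M(m,r,n)d)$ operations. Here $\M(m,r,n)$ bounds the cost of an
$m\times r$ by $r\times n$ product over $\K$, and is subject to regularity
conditions which the optimal rectangular exponents meet at the price of a factor
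$r^\eps$. The previous bound, for one rank profile, was
$\sO(r^{\omega-2}mnd)$. For $m=n$, current bounds on matrix multiplication make
our costs $\sO(n^{2+\eps}d)$ when $\rho\le n^{4/5}$ and $r\le n^{1/2}$,
respectively. Both results extend to matrices whose row degrees and column
degrees are simultaneously unbalanced.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about locating the linearly independent rows and columns of a
matrix $\F\in\K[x]^{m\times n}$ of rank $r\ge1$ and degree at most $d\ge1$.
Costs count operations in the field $\K$, the notation $\sO(\cdot)$ omits
logarithmic factors, and $\omega$ is a feasible exponent for square matrix
multiplication. The specific difficulty of the polynomial case is degree growth.
Elimination over $\K(x)$ produces entries of degree up to $rd$, and there may be
$rd$ points at which evaluation lowers the rank. A direct use of an algorithm
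for constant matrices therefore multiplies its cost by about $rd$ rather than
$d$.

Mulders and Storjohann \cite{MS03} find the rank profile in $O(rmnd^2)$
operations. Storjohann and Villard \cite{SV05} find the rank by a Las Vegas
algorithm of cost $\sO(r^{\omega-2}mnd)$. Building on \cite{ZLS12,Zhou12},
Labahn, Neiger, Vu and Zhou \cite[Thm.\,5.1]{LNVZ22} compute the column rank
profile and some set of $r$ independent rows deterministically in
\begin{equation}
  \label{eq:old}
  \sO(r^{\omega-2}n(m+D))
\end{equation}
operations, where $D\le md$ is the sum of the degrees of the nonzero rows. To
our knowledge this is the best bound for an algorithm that never errs. (If errors
are tolerated, one can simply evaluate at a random point and use
\cite{CKL13,DPS17}.) The authors of \cite{LNVZ22} note that their rows need not
form the row rank profile. They also ask for a cost which accounts for both row
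and column degrees, ideally through a rectangular version of the generic
determinant bound of \cite{GSSV12}.

Our main result, Theorem~\ref{thm:main}, computes the \emph{rank profile matrix}
of $\F$, and so both rank profiles of every leading submatrix. It is
deterministic, holds over every field, and gives the following bounds.
\begin{itemize}
\item[(i)] If an upper bound $\rho\ge r$ is supplied, the cost is
  $\sO((mn+(m+n)\rho^{\omega-1})d)$. Thus the input size $mnd$ is no longer
  multiplied by a power of the rank. The bound $\rho$ is trusted, not checked.
\item[(ii)] If nothing is known about $r$, the cost is $\sO(\M(m,r,n)d)$, the
  same as for one product of polynomial matrices of sizes $m\times r$ and
  $r\times n$ and degree $d$. The function $\M$ is any multiplication time in the
  sense of Section~\ref{sec:mm}; fast rectangular multiplication is allowed.
\item[(iii)] Both bounds have refinements for matrices with
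  $\deg(\F_{i,j})\le u_i+v_j$. In particular, with nothing known about $r$, one
  achieves $\sO(r^{\omega-2}\sigma(\F))$, where $\sigma(\F)$ is the least value of
  $n\sum u_i+m\sum v_j$ over such positive integers $u_i,v_j$.
\end{itemize}
The bound in (iii) is always within \eqref{eq:old}, and it answers the above
question from \cite{LNVZ22}; see Corollary~\ref{cor:sigma}. For instance, if
$m=n$ and the entries have degree $d$ in one row and one column and are constant
elsewhere, it is $\sO(r^{\omega-2}n(n+d))$ instead of $\sO(r^{\omega-2}n^2d)$.

To illustrate (i) and (ii), take $m=n$ and $r=n^\beta$. The exponent of square
multiplication is now known to be at most $9/4$ \cite{Ope26}. That of an
$n\times n^\beta$ by $n^\beta\times n$ product is $2$ for $\beta\le1/2$ and at
most $1+\beta+1/(4\beta)$ otherwise \cite{Uzn26}. These bounds hold over every
field \cite[Thms.\,1.1 and 1.2]{ABZ26}; our proofs do not depend on them. They
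give costs $\sO(n^{e+\eps}d)$, for any fixed $\eps>0$, with the following
exponents $e$.
\begin{center}
\begin{tabular}{l|ccccc}
  $\beta$ & $1/2$ & $2/3$ & $4/5$ & $9/10$ & $1$\\ \hline
  Bound \eqref{eq:old} & 2.125 & 2.167 & 2.2 & 2.225 & 2.25\\
  This paper, rank unknown & 2 & 2.042 & 2.113 & 2.178 & 2.25\\
  This paper, given $\rho\in O(r)$ & 2 & 2 & 2 & 2.125 & 2.25
\end{tabular}
\end{center}
For $\beta=1$ and uniform degrees, the only gain is the richer output.

Our approach is to compress $\F$ on both sides by Vandermonde matrices. Random
compression is used for the rank in \cite{SV05,CKL13}. We use instead the
explicit rank condenser of Forbes and Shpilka \cite{FS12}, with the analysis of
Guruswami and Kopparty \cite{GK16}, in the lossy form due to Forbes and Guruswami
\cite{FG15}. It guarantees only half of the rank, but a greedy choice of
logarithmically many blocks recovers all of it, provided $r\le\rho$.

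Without this guarantee, we must decide whether a rational matrix $\X$ of low
rank, known in factored form, equals $\F$. A priori this takes about $rd$
evaluation points. The key observation is that the condenser also detects poles.
Once the greedy process stalls, $\X$ is a polynomial matrix of degree at most
$d$, \emph{whatever the rank of $\F$}, and $d+1$ points suffice.

The remaining work concerns matrices with a dimension close to $r$. There we
eliminate by means of kernel bases, as in \cite{ZLS12,LNZ17,LNVZ22}, and we
select the columns to eliminate by evaluation.

\emph{Outline.} Section~\ref{sec:prelim} sets up the cost model and the tools we
import, and Section~\ref{sec:props} proves the properties of the compression.
Section~\ref{sec:few} treats matrices with few rows. Section~\ref{sec:uniform}
finds both rank profiles within the bounds (i) and (ii).
Section~\ref{sec:rpm} deals with the rank profile matrix and unbalanced degrees.
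We close with some open questions.

\section{Preliminaries}
\label{sec:prelim}

This section collects definitions, our conventions on multiplication and
evaluation, and two known results on polynomial matrices.

\subsection{Notation}

We write $\F_{I,J}$ for the submatrix with rows in $I$ and columns in $J$, both
in increasing order. A star stands for all indices, and $I^c$ is the complement of
$I$. Ranks and linear independence are over $\K(x)$. The sum of the entries of a
tuple $\bs$ is $|\bs|$. The $\bs$-degree of a row $[p_1\cdots p_k]$ is
$\max_j(s_j+\deg p_j)$, and $\rdeg_{\bs}(\cdot)$ lists the $\bs$-degrees of the
rows of a matrix. The \emph{weight} of a row of degree $\delta$ is
$\max(1,\delta)$, and the weight of a polynomial matrix is the sum of the weights
of its rows. Logarithms are in base $2$. Zero tests count as operations in $\K$;
as usual, bookkeeping with indices and degrees is not counted.

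\subsection{Rank profiles and the rank profile matrix}

The \emph{column rank profile} of a matrix is the set of indices of the columns
that are not in the span of the preceding ones. The \emph{row rank profile} is
defined likewise. The \emph{rank profile matrix} of $\F$ is the unique $m\times n$
matrix $\mat R$ with entries in $\{0,1\}$, and at most one $1$ per row and per
column, such that $\rank\mat R_{1..i,1..j}=\rank\F_{1..i,1..j}$ for all $i,j$
\cite{DPS17}. We use two elementary facts.
\begin{itemize}
\item[(R1)] Matrices with the same right kernel, or equivalently the same row
  space over $\K(x)$, have the same column rank profile. The transposed statement
  holds as well.
\item[(R2)] If $I$ and $J$ contain the row and the column rank profile of $\F$,
  then $\mat R_{I,J}$ is the rank profile matrix of $\F_{I,J}$, and $\mat R$ is
  zero elsewhere.
\end{itemize}
For (R2), note that removing a row or column which is a combination of earlier
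ones changes the rank of no leading submatrix.

\subsection{Multiplication times}
\label{sec:mm}

A \emph{multiplication time} is a real function $\M$ on $[1,\infty)^3$, symmetric
and nondecreasing in each argument, such that an $a\times b$ by $b\times c$
product over $\K$ costs $O(\M(a,b,c))$. We also require that, for some
$2<\omega\le3$ and all $t\ge1$,
\begin{itemize}
\item[(M1)] $\M(b,b,b)=b^\omega$, and $ac\le\M(a,b,c)\le ac\,b^{\omega-2}$ if
  $b\le\min(a,c)$;
\item[(M2)] $t\,\M(a,b,c)\le\M(ta,tb,c)$;
\item[(M3)] $t^2\M(a,b,c)\le\M(ta,tb,tc)\le t^3\M(a,b,c)$.
\end{itemize}
Throughout, we fix such a function $\M$ and its exponent $\omega$. By (M3),
logarithmic factors in the arguments of $\M$ are absorbed by $\sO(\cdot)$. We set
\[
  \mu(k,n)=\M(k,k,n)/k .
\]
By (M2), $\mu$ is nondecreasing in both arguments. By (M3),
$\mu(tk,tn)\ge t\mu(k,n)$ for $t\ge1$.

For any feasible exponent $2<\omega\le3$, cutting into square blocks gives the
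multiplication time $abc\min(a,b,c)^{\omega-3}$. The next lemma shows that the
conditions also accommodate the best rectangular algorithms. Let
$\omega_\K(e_1,e_2,e_3)$ be the infimum of the exponents $e$ such that an
$n^{e_1}\times n^{e_2}$ by $n^{e_2}\times n^{e_3}$ product costs $O(n^e)$. It is
symmetric in its arguments and at least $e_1+e_3$.

\begin{lemma}
\label{lem:mm}
For each fixed $0<\eps\le1/2$, the function
$\min(a,b,c)^\eps\,2^{\omega_\K(\log a,\log b,\log c)}$ is a multiplication time,
with $\omega=\omega_\K(1,1,1)+\eps$.
\end{lemma}
\begin{proof}
By Strassen's duality theorem \cite{Str88} (see also \cite[Sec.\,4]{ABZ26}), there
is a compact set $\Theta\subseteq[0,1]^3$ such that
$\omega_\K(e_1,e_2,e_3)=\max_{\theta\in\Theta}\sum_i\theta_ie_i$. Moreover
$\theta_1+\theta_2+\theta_3\ge2$ on $\Theta$ \cite{Str87,Str88}, and hence
$\theta_1+\theta_2\ge1$. Our function is thus
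$\min(a,b,c)^\eps\max_\theta a^{\theta_1}b^{\theta_2}c^{\theta_3}$. Monotonicity
and (M1)--(M3) follow, as $\omega_\K(1,1,1)\le5/2$.

It remains to attain this cost uniformly over all shapes. Name the dimensions so
that the smallest is $b$. The case $b=1$ is trivial; otherwise write the other two
as $b^y$ and $b^z$ with $y,z\ge1$. The function $g(y,z)=\omega_\K(y,1,z)-y-z$
takes values in $[0,1]$, and is nonincreasing and $1$-Lipschitz in each variable.
Fix an integer $h\ge4/\eps$. For $0\le j\le h$, the set of points $(y,z)$ of
$(\frac1h\Z)^2$ with $y,z\ge1$ and $g(y,z)\le j/h$ has finitely many minimal
elements, by Dickson's lemma. For each of these finitely many points $(y',z')$,
and each order of the dimensions $b^{y'},b,b^{z'}$, fix an algorithm of cost
$O(b^{y'+z'+g(y',z')+1/h})$.

Rounding $(y,z)$ down to the grid increases $g$ by at most $2/h$. So one of the
selected points satisfies $y'\le y$, $z'\le z$ and $g(y',z')\le g(y,z)+3/h$.
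Cutting the product into $O(b^{y-y'+z-z'})$ products of that shape gives the cost
$O(b^{y+z+g(y,z)+4/h})$, as required.
\end{proof}

\subsection{Evaluation points}
\label{sec:points}

Our algorithms use an element $\gamma$ of multiplicative order at least some
integer $Z$, and take powers of $\gamma$ as evaluation points. The following
standard arguments provide $\gamma$ over any field, for $\sO(Z)$ operations and a
slowdown polynomial in $\log Z$. The value of $Z$ that is needed is always within
the stated cost bounds, and it can be found by doubling and restarting.

We first obtain $Z$ distinct nonzero elements. If $1,\dots,Z$ are nonzero in
$\K$, we take them. Otherwise we have found the characteristic $p\le Z$. Let $e$
be least with $p^e>Z$, and compute an irreducible $f\in\mathbb F_p[y]$ of degree
$e$, deterministically in time $\sqrt p\,(\log Z)^{O(1)}$ \cite{Sho90}. We work in
$\K[y]/(f)$, which contains $\mathbb F_{p^e}$, by dynamic evaluation \cite{D5}.
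That is, at each zero test or inversion we take a gcd with the modulus; if a
proper factor appears, it becomes the modulus and we restart. There are fewer than
$e$ restarts. Until it is interrupted, each run is a valid run over the field
defined by any irreducible factor of the current modulus. Extending $\K$ changes
no rank, and a matrix product over the extension reduces to $e^2$ products over
$\K$.

Now start from $\gamma=1$. While $\gamma$ has order $h<Z$, one of our $Z$ elements
$\beta$ satisfies $\beta^h\ne1$. Its first $Z$ powers either show that its order
is at least $Z$, and we are done, or reveal its order $h'$. In the latter case we
replace $\gamma$ by a product of powers of $\gamma$ and $\beta$ of order
$\operatorname{lcm}(h,h')\ge2h$. This takes $O(\log Z)$ rounds.

From now on we assume $\gamma\in\K$. Multipoint evaluation and interpolation take
quasi-linear time \cite[Ch.\,10]{GG13}, so an $a\times b$ by $b\times c$ product
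in degree at most $d$ costs $\sO(\M(a,b,c)d)$.

\subsection{Kernel bases and determinants}

We import the following two deterministic results.

\begin{theorem}[{\cite{ZLS12}, \cite[Thms.\,3.3 and 4.1]{LNVZ22}}]
\label{thm:kernel}
Let $\G\in\K[x]^{k\times\ell}$ have rank $\ell$, and let $\bs\in\Z_{>0}^k$ bound
its row degrees. In $\sO(k^{\omega-1}|\bs|)$ operations one can compute a basis
$\mat K\in\K[x]^{(k-\ell)\times k}$ of the left kernel of $\G$ with
$|\rdeg_{\bs}(\mat K)|\le|\bs|$, and a set $I$ such that $\G_{I,*}$ is
nonsingular.
\end{theorem}

(To match the hypothesis on dimensions in \cite{LNVZ22}, make $\G$ square by
appending zero columns.)

\begin{theorem}[{\cite[Thm.\,1.1]{LNZ17}}]
\label{thm:det}
The determinant of a nonsingular matrix in $\K[x]^{k\times k}$ of degree at most
$d\ge1$ can be computed in $\sO(k^\omega d)$ operations.
\end{theorem}

\section{Rank and degree properties of compressed matrices}
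\label{sec:props}

Here we establish the facts on which the algorithms of Sections~\ref{sec:few}
and~\ref{sec:uniform} rest. They start from a classical count of roots.

\begin{lemma}
\label{lem:roots}
If $\mat A$ is a nonsingular $\ell\times\ell$ polynomial matrix over a field, then
\[
  \sum_\alpha\bigl(\ell-\rank\mat A(\alpha)\bigr)\le\deg\det\mat A ,
\]
the sum being over the elements of that field. Consequently, a polynomial matrix
of rank $\ell$ and degree at most $\delta\ge1$ has rank at least $\ell/2$ at one
of any $2\delta$ distinct points.
\end{lemma}
\begin{proof}
If $\mat A(\alpha)$ has rank $\ell-c$, constant row operations make $c$ rows
vanish at $\alpha$, so $\alpha$ is a root of $\det\mat A$ of multiplicity at least
$c$. For the second claim, apply the first to a nonsingular $\ell\times\ell$
submatrix, whose determinant has degree at most $\ell\delta$.
\end{proof}

Given integers $1\le\rho\le m\le n$, put
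\begin{equation}
\label{eq:params}
  N=\lceil4m/\rho\rceil,\qquad p=2\rho,\qquad q=\lceil2n\rho/m\rceil .
\end{equation}
Then $p\le q$, $8m\le Np\le10m$ and $8n\le Nq\le15n$. For $\gamma$ of order at
least $15n$, define
\[
  \V=[\gamma^{ij}]_{0\le i<Np,\;0\le j<m}
  \quad\text{and}\quad
  \W=[\gamma^{ij}]_{0\le i<n,\;0\le j<Nq}.
\]
Cut $\V$ into blocks $\V_0,\dots,\V_{N-1}$ of $p$ consecutive rows, and $\W$ into
blocks $\W_0,\dots,\W_{N-1}$ of $q$ consecutive columns. The next lemma is the
folded Wronskian argument of \cite{GK16} (see \cite[Thm.\,2.8]{FG15}), applied on
both sides with a common index. We include the proof.

\begin{lemma}
\label{lem:cond}
Let $\mat E$ be an $m\times n$ matrix of rank $\ell\le\rho$ over any extension
field of $\K$. Then $\rank(\V_i\mat E\W_i)\ge\ell/2$ for some $i$.
\end{lemma}
\begin{proof}
Assume $\ell\ge1$ and write $\mat E=\mat Y\mat Z$, where $\mat Y$ has $\ell$
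columns. Let $c_i=\ell-\rank(\V_i\mat Y)$ and $c'_i=\ell-\rank(\mat Z\W_i)$. View
the columns of $\mat Y$ as coefficient vectors of polynomials
$f_1(y),\dots,f_\ell(y)$ of degree less than $m$. After column operations, their
degrees $e_1,\dots,e_\ell$ are distinct. Consider
$\mat A(y)=[f_a(\gamma^by)]_{0\le b<\ell,\,1\le a\le\ell}$. The coefficient of
$y^{e_1+\cdots+e_\ell}$ in $\det\mat A$ is a nonzero multiple of the Vandermonde
determinant of $\gamma^{e_1},\dots,\gamma^{e_\ell}$. Hence $\det\mat A$ is
nonzero, and its degree is less than $\ell m$.

For $0\le j\le p-\ell$, the matrix $\mat A(\gamma^{ip+j})$ consists of $\ell$ rows
of $\V_i\mat Y$, so it has rank at most $\ell-c_i$. This gives at least $p/2$
points for each $i$, all distinct. By Lemma~\ref{lem:roots},
$\sum_ic_i\le2\ell m/p\le N\ell/4$. In the same way,
$\sum_ic'_i\le2\ell n/q\le N\ell/4$. Thus $c_i+c'_i\le\ell/2$ for some $i$, and
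Sylvester's inequality gives $\rank(\V_i\mat Y\mat Z\W_i)\ge\ell-c_i-c'_i$.
\end{proof}

Let $\F\in\K[x]^{m\times n}$. For $T\subseteq\{0,\dots,N-1\}$, let $\V_T$ and
$\W_T$ be the submatrices of $\V$ and $\W$ made of the blocks with index in $T$,
and define
\[
  \kappa(T)=\rank(\V_T\F\W_T).
\]

\begin{theorem}
\label{thm:props}
Let $\F$ have rank $r$ and degree at most $d$. Let $\mat P$ consist of $\kappa(T)$
rows of $\V_T$, and $\mat Q$ of $\kappa(T)$ columns of $\W_T$, such that
$\mat A=\mat P\F\mat Q$ is nonsingular. Set
$\X=\F\mat Q\,\mat A^{-1}\,\mat P\F$, with $\X=\mat0$ if $\kappa(T)=0$. Then:
\begin{itemize}
\item[(i)] $\F-\X$ has rank $r-\kappa(T)$;
\item[(ii)] if $r\le\rho$, then $r-\kappa(T\cup\{i\})\le(r-\kappa(T))/2$ for some
  $i$;
\item[(iii)] if $\kappa(T)\le\rho$ and $\kappa(T\cup\{i\})=\kappa(T)$ for all $i$,
  then $\X$ is a polynomial matrix of degree at most $d$.
\end{itemize}
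\end{theorem}

Item (ii) lets us find the rank when it is at most $\rho$. Item (iii), which
assumes nothing about $r$, lets us check the result.

\begin{proof}
For any matrices $\V'$ with $m$ columns and $\W'$ with $n$ rows, taking the Schur
complement of the block $\mat A$ gives
\[
  \rank\left(\begin{bmatrix}\mat P\\ \V'\end{bmatrix}\F
  \begin{bmatrix}\mat Q&\W'\end{bmatrix}\right)
  =\kappa(T)+\rank\bigl(\V'(\F-\X)\W'\bigr).
\]
With identity matrices for $\V'$ and $\W'$, the left side is $r$, which proves
(i). With $\V'=\V_i$ and $\W'=\W_i$, the matrix on the left is a submatrix of
$\V_{T\cup\{i\}}\F\W_{T\cup\{i\}}$, up to order and repetition of rows and columns.
Therefore
\begin{equation}
\label{eq:gain}
  \kappa(T\cup\{i\})\ge\kappa(T)+\rank\bigl(\V_i(\F-\X)\W_i\bigr).
\end{equation}
Item (ii) follows from (i), \eqref{eq:gain}, and Lemma~\ref{lem:cond} applied to
$\F-\X$ over $\K(x)$.

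Under the assumptions of (iii), $\X$ has rank at most $\rho$, and \eqref{eq:gain}
shows that $\V_i\X\W_i=\V_i\F\W_i$ for all $i$. Suppose that $\X$ has a pole at a
point $\alpha$ of the algebraic closure of $\K$, and let $e\ge1$ be the largest
order of this pole among the entries. The value $\mat E$ of $(x-\alpha)^e\X$ at
$\alpha$ is nonzero and has rank at most $\rho$. For every $i$, the matrix
$\V_i\mat E\W_i$ is the value of $(x-\alpha)^e\V_i\F\W_i$ at $\alpha$, which is
zero. This contradicts Lemma~\ref{lem:cond}, so $\X$ is polynomial.

Suppose now that $\X$ has degree $e>d$, and let $\mat E$ be its coefficient of
$x^e$. This is the value of $x^e\X(1/x)$ at $0$, so again $\mat E$ is nonzero of
rank at most $\rho$. Each $\V_i\mat E\W_i$ is the coefficient of $x^e$ in
$\V_i\F\W_i$, which is zero. We reach the same contradiction.
\end{proof}

\begin{example}
Without a property such as (iii), a few evaluations prove nothing. Let
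$\F=x\mat I-\mat C$, where $\mat C$ is the companion matrix of a monic polynomial
$f$ of degree $n$. This matrix has degree $1$. It has a unimodular submatrix
$\F_{I,J}$ of size $n-1$, whose Schur complement is $\pm f$. The matrix
$\F_{*,J}\F_{I,J}^{-1}\F_{I,*}$ has rank $n-1$, and so differs from $\F$. Yet it
agrees with $\F$ at the $n$ roots of $f$, which can be prescribed freely.
\end{example}

\section{Computing the rank profile of a matrix with few rows}
\label{sec:few}

In this section we find the column rank profile of a $k\times n$ matrix,
$k\le n$, at the cost of a $k\times k$ by $k\times n$ product in its average row
degree. We first describe the elimination step.

\subsection{Contraction}

Let $\G\in\K[x]^{k\times n}$ have weight $\Delta$, and let
$\delta=\lceil\Delta/k\rceil$, so that $k\delta\le2\Delta$. The \emph{level} of a
positive integer $s$ is the least $a\ge0$ with $s\le2^a\delta$. In a list of at
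most $k$ positive integers of sum at most $\Delta$, at most $k_a=2k/2^a$ entries
have level $a$. Hence at most $\log k+2$ levels occur, and for each of them
\begin{equation}
\label{eq:level}
  2^a\delta\,\M(k_a,k_a,n)=2k\delta\,\mu(k_a,n)\le4\Delta\,\mu(2k,n)
  \le16\Delta\,\mu(k,n).
\end{equation}

Let $\bs$ list the weights of the rows of $\G$, and let $J$ index independent
columns of $\G$. Let $\mat K$ be the kernel basis that Theorem~\ref{thm:kernel}
returns for $\G_{*,J}$ and $\bs$. We call $\G/J=\mat K\G$ the \emph{contraction}
of $J$ in $\G$.

\begin{lemma}
\label{lem:contract}
The matrix $\G/J$ has weight at most $\Delta$, and for every set $C$ of column
indices,
\begin{equation}
\label{eq:contract}
  \rank(\G/J)_{*,C}=\rank\G_{*,J\cup C}-\#J .
\end{equation}
If $k\le n$, then $\G/J$ and a set $I$ with $\G_{I,J}$ nonsingular can be computed
in $\sO(\Delta\mu(k,n))$ operations.
\end{lemma}
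\begin{proof}
The weight of a row of $\mat K\G$ is at most the $\bs$-degree of the corresponding
row of $\mat K$, and these $\bs$-degrees sum to at most $|\bs|=\Delta$. The right
kernel of $\mat K$ over $\K(x)$ is the column span of $\G_{*,J}$, which gives
\eqref{eq:contract}.

Computing $\mat K$ and $I$ is within the bound, as
$k^{\omega-1}=\mu(k,k)\le\mu(k,n)$. For the product we adapt the slicing of
\cite[Thm.\,3.7]{ZLS12}. Group the rows of $\mat K$ by the level $b$ of their
$\bs$-degree. Group its columns, and the rows of $\G$, by the level $a$ of the
corresponding entry of $\bs$. The block $(b,a)$ of $\mat K$ is zero if $a>b$.
Otherwise it has at most $k_b$ rows, at most $k_a$ columns, and degree less than
$2^b\delta$. Cut it into $2^{b-a}$ slices of degree less than $2^a\delta$ and stack
them, obtaining at most $2^{b-a}k_b=k_a$ rows. Multiplying by the rows of $\G$ of
level $a$ and recombining the slices costs $\sO(2^a\delta\,\M(k_a,k_a,n))$. There
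are $O(\log^2(2k))$ blocks, so \eqref{eq:level} concludes.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{algo:few} first finds some maximal independent set of columns.
Evaluation reveals a sizeable part of the rank, which is then contracted, and this
is repeated. Next, the algorithm discards redundant rows and divides the columns
in two. In this way both dimensions shrink along the recursion.

\begin{algorithm}[ht]
\caption{\textsc{FewRowsProfile}$(\G)$}
\label{algo:few}
\begin{algorithmic}[1]
\Require $\G\in\K[x]^{k\times n}$, with $n$ a power of two
\Ensure the column rank profile of $\G$
\If{$\G$ is zero or has no rows} \Return $\emptyset$ \EndIf
\State $J\gets\emptyset$; \ $\delta\gets\lceil\Delta/k\rceil$, where $\Delta$ is the weight of $\G$
\While{$\mat H=\G/J$ is nonzero}
  \For{each level $a$ occurring among the row weights of $\mat H$}
    \State evaluate the submatrix of the rows of level $a$ at $2^{a+1}\delta$ points
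    \State find a maximal independent set of columns in each evaluation \label{ln:const}
  \EndFor
  \State add to $J$ the largest set $C$ found in this round
\EndWhile
\State $\G\gets\G_{I,*}$, where $\G_{I,J}$ is nonsingular \label{ln:rows}
\If{$n=1$} \Return $\{1\}$ \EndIf
\State $J_1\gets\textsc{FewRowsProfile}(\text{left half of }\G)$
\State $J_2\gets\textsc{FewRowsProfile}(\text{right half of }\G/J_1)$ \label{ln:right}
\State \Return $J_1\cup(J_2+n/2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:few}
Let $\G\in\K[x]^{k\times n}$ have weight $\Delta$, with $1\le k\le n$. Its column
rank profile $J$, and a set $I$ such that $\G_{I,J}$ is nonsingular, can be
computed deterministically in $\sO(\Delta\mu(k,n))$ operations. If $\G$ has degree
at most $d\ge1$, this is $\sO(\M(k,k,n)d)$.
\end{theorem}

We append zero columns to make $n$ a power of two. Once $J$ is known,
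Theorem~\ref{thm:kernel} gives $I$. So it suffices to analyze
Algorithm~\ref{algo:few}.

\subsection{Proof of correctness}

Columns that are independent in an evaluation of some rows of $\mat H$ are
independent in $\mat H$. By \eqref{eq:contract}, $C$ is then disjoint from $J$ and
$J\cup C$ is independent in $\G$. Let $\ell=\rank\mat H=\rank\G-\#J$ and
$L=\log k+2$. The rows of some level have rank at least $\ell/L$, so
$\#C\ge\ell/(2L)$ by Lemma~\ref{lem:roots}. Hence the loop ends after $O(L^2)$
rounds, with $\#J=\rank\G$.

Line~\ref{ln:rows} therefore preserves the row space over $\K(x)$, and so the
column rank profile, by (R1). By induction, $J_1$ is the part of this profile in
the left half, and these columns span the left half. By \eqref{eq:contract}, a
column of the right half of $\G$ is independent of all its predecessors exactly
when the same holds for it within the right half of $\G/J_1$. The output is thus
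correct, and the ranks of the two recursive inputs add up to $\rank\G$.

\subsection{Proof of complexity}

Line~\ref{ln:const} is done by the usual recursive elimination \cite{IMH82}. For a
constant $h\times n$ matrix, with $h$ a power of two, we compute a basis $\mat B$
of its row space and a set $C$ such that $\mat B_{*,C}$ is a permutation matrix.
Treat the top half recursively, and clear its pivot columns in the bottom half.
Then treat the bottom half recursively, and clear the new pivot columns in the
first basis. The clearing steps cost $O(\M(h,h,n))$. By (M2), each depth of the
recursion costs $O(\M(h,h,n))$ in total.

Thus level $a$ costs $\sO(2^a\delta\,\M(k_a,k_a,n))$ per round, evaluations
included. Call Lines 1 to~\ref{ln:rows} the \emph{first phase}. By
\eqref{eq:level} and Lemma~\ref{lem:contract}, it costs $\sO(\Delta\mu(k,n))$.
Since $\mu$ is monotone and we may append zero columns, this bound holds for any
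input with at most $k$ rows, at most $n$ columns and weight at most $\Delta$,
provided $k\le n$.

Now let $k,n,\Delta$ refer to the initial input. All matrices in the recursion
have weight at most $\Delta$. Consider a call at depth $\log t$ whose input has rank
$k'\ge1$; it has $n/t\ge k'$ columns. Charge to it the contraction at
Line~\ref{ln:right} and the first phases of its two subcalls. These involve at
most $k'$ rows, so the charge is $\sO(\Delta\mu(k',n/t))$. With
$\lambda=\max(k'/k,1/t)\le1$, we have
\[
  \mu(k',n/t)\le\mu(\lambda k,\lambda n)\le\lambda\,\mu(k,n).
\]
There are at most $t$ calls at this depth and their ranks sum to at most $k$, so
their values of $\lambda$ sum to at most $2$. Summing over the depths, and adding
the first phase of the initial call, proves Theorem~\ref{thm:few}.

\section{Finding the row and column rank profiles}
\label{sec:uniform}

We now turn to matrices of arbitrary shape, with a uniform bound on the degrees.

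\subsection{Algorithm}

Algorithm~\ref{algo:profiles} builds a set $T$ of blocks greedily. If $r\le\rho$,
this yields $r$ constant combinations of the rows of $\F$ that span its row space
over $\K(x)$, and likewise for the columns. The rank profiles are read from these
two thin matrices. Lines~\ref{ln:test1} to~\ref{ln:test2} decide whether $r\le\rho$,
and are skipped if this is known. All ranks, nonsingular submatrices and rank
profiles in the algorithm are computed by Theorem~\ref{thm:few}.

\begin{algorithm}[ht]
\caption{\textsc{RankProfiles}$(\F,d,\rho)$}
\label{algo:profiles}
\begin{algorithmic}[1]
\Require a nonzero $\F\in\K[x]^{m\times n}$ of degree at most $d\ge1$, with $1\le\rho\le m\le n$
\Ensure the row and column rank profiles of $\F$ if $\rank\F\le\rho$, and \textsc{Fail} otherwise
\State compute $\V\F$, $\F\W$ and $\V\F\W$, for the parameters \eqref{eq:params} \label{ln:compress}
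\State $T\gets\emptyset$
\For{$\lfloor\log\rho\rfloor+1$ rounds}
  \State $T\gets T\cup\{i\}$, where $i\in\{0,\dots,N-1\}$ maximizes $\kappa(T\cup\{i\})$
\EndFor
\State find a nonsingular submatrix $\mat A=\mat P\F\mat Q$ of $\V_T\F\W_T$ of size $\kappa(T)$
\If{$\kappa(T)>\rho$, or $\kappa(T\cup\{i\})>\kappa(T)$ for some $i$} \Return \textsc{Fail} \label{ln:test1} \EndIf
\State find $d+1$ distinct points $\alpha$ with $\det\mat A(\alpha)\ne0$ \label{ln:points}
\If{$\F(\alpha)\ne(\F\mat Q)(\alpha)\,\mat A(\alpha)^{-1}(\mat P\F)(\alpha)$ for one of them} \Return \textsc{Fail} \label{ln:test2} \EndIf
\State \Return the column rank profiles of $(\F\mat Q)^{\mathsf T}$ and of $\mat P\F$ \label{ln:out}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:uniform}
Let $\F\in\K[x]^{m\times n}$ have rank $r\ge1$ and degree at most $d\ge1$. Its row
and column rank profiles can be computed deterministically
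\begin{itemize}
\item[(i)] in $\sO((mn+(m+n)\rho^{\omega-1})d)$ operations, given an integer
  $\rho\ge r$;
\item[(ii)] in $\sO(\M(m,r,n)d)$ operations, given no information on $r$.
\end{itemize}
\end{theorem}

After transposing we may assume $m\le n$. For (i), we replace $\rho$ by
$\min(\rho,m)$ and run Algorithm~\ref{algo:profiles} without its tests. For (ii),
we run it with the tests for $\rho=\min(2^j,m)$, $j=0,1,2,\dots$, until it does
not fail.

\subsection{Proof of correctness}

Let $\X$ be as in Theorem~\ref{thm:props}, for the final set $T$.

\textbf{Case $r\le\rho$.} By Theorem~\ref{thm:props}(ii), each round at least
halves the nonnegative integer $r-\kappa(T)$. It is initially at most $\rho$, so
it is zero at the end. Then $\X=\F$ by Theorem~\ref{thm:props}(i), and no set of
blocks has rank above $\kappa(T)=r$. Thus neither test fails. As $\mat P\F\mat Q$
has rank $r$, the matrix $\mat P\F$ has the same row space as $\F$ over $\K(x)$,
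and $\F\mat Q$ has the same column space. The output is correct by (R1).

\textbf{Case $r>\rho$.} Suppose that Line~\ref{ln:test1} does not fail. By
Theorem~\ref{thm:props}(iii), $\F-\X$ is a polynomial matrix of degree at most
$d$. It is nonzero, since its rank is $r-\kappa(T)\ge r-\rho$. Hence it is nonzero
at one of any $d+1$ points. The product at Line~\ref{ln:test2} equals
$\X(\alpha)$, so that line returns \textsc{Fail}.

\subsection{Proof of complexity}

Multiplying a constant vector by $\V$ or by $\W$ is a multipoint evaluation, at
$O(m)$ or $O(n)$ points respectively. Working coefficient by coefficient,
Line~\ref{ln:compress} costs $\sO(mnd)$. It provides $\mat P\F$, $\F\mat Q$ and all
the matrices $\V_T\F\W_T$ as submatrices.

The algorithm examines $\sO(m/\rho)$ sets of blocks, each of some size
$t\le\log\rho+2$. The corresponding matrix has $tp$ rows, $tq\ge tp$ columns, and
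degree at most $d$. By Theorem~\ref{thm:few}, the total cost is $\sO(Bd)$, where
\[
  B=\frac m\rho\,\M\Bigl(\rho,\rho,\frac{n\rho}m\Bigr).
\]
By (M1) we have $B\le n\rho^{\omega-1}$, and by (M2) we have $B\le\M(m,\rho,n)$.
Line~\ref{ln:out} costs $\sO(\M(\rho,\rho,n)d)$, and $\M(\rho,\rho,n)$ obeys the
same two bounds. This proves (i).

For Line~\ref{ln:points}, we compute $\det\mat A$ in $\sO(\rho^\omega d)$
operations by Theorem~\ref{thm:det}. It has degree at most $\rho d$, so it is
enough to evaluate it at $\rho d+d+1$ points. At Line~\ref{ln:test2}, the
evaluations cost $\sO(mnd)$. Each of the $d+1$ points then needs one inversion and
two products, for $\sO(\M(m,\rho,n))$ operations. A run with the tests therefore
costs $\sO(\M(m,\rho,n)d)$. The doubling makes $O(\log(2r))$ runs, all with
$\rho<2r$, which proves (ii).

\section{Computing the rank profile matrix with unbalanced degrees}
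\label{sec:rpm}

A \emph{degree bound} for $\F\in\K[x]^{m\times n}$ is a pair
$(\bu,\bv)\in\Z_{>0}^m\times\Z_{>0}^n$ such that $\deg(\F_{i,j})\le u_i+v_j$ for
all $i,j$. In this section we compute the rank profile matrix at a cost governed
by a degree bound. We first treat square matrices without regard to the rank, and
then reduce to a square matrix of size $\sO(r)$.

\subsection{Square matrices}

We follow the recursive elimination known for constant matrices \cite{DPS17}, but
store the Schur complements as matrix fractions. A \emph{fraction} for
$\X\in\K(x)^{k\times\ell}$ is a polynomial matrix $[\mat C\;\;\mat B]$ with
$\mat B\in\K[x]^{k\times k}$ nonsingular and $\mat B\X=\mat C$. If $\X_{I,J}$ is
nonsingular, its Schur complement is
$\X_{I^c,J^c}-\X_{I^c,J}\X_{I,J}^{-1}\X_{I,J^c}$.

\begin{lemma}
\label{lem:fraction}
Suppose a fraction of weight at most $\Delta$ is given for
$\X\in\K(x)^{k\times\ell}$, with $\ell\le k$. Each of the following can be computed
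in $\sO(k^{\omega-1}\Delta)$ operations:
\begin{itemize}
\item[(i)] the row and column rank profiles of $\X$;
\item[(ii)] a fraction of weight at most $\Delta$ for a given submatrix $\X_{I,J}$;
\item[(iii)] a fraction of weight at most $\Delta$ for the Schur complement
  $\mat Y$ of a given nonsingular $\X_{I,J}$.
\end{itemize}
\end{lemma}
\begin{proof}
Each item uses one call to Theorem~\ref{thm:few} or Lemma~\ref{lem:contract}, on
$k$ rows and between $k$ and $2k$ columns. This gives the cost and the weights.

(i) Reverse the order of the columns of $\mat B$ in the fraction. By (R1), the
result has the same column rank profile as $[\X\;\;\mat e_k\cdots\mat e_1]$, where
the $\mat e_i$ are the unit vectors. The part of this profile in $\X$ is the column
rank profile of $\X$. Moreover
$\rank[\X\;\;\mat e_k\cdots\mat e_{i+1}]=k-i+\rank\X_{1..i,*}$. So $\mat e_i$ is
selected exactly when $i$ is not in the row rank profile of $\X$.

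(ii) Contract the columns $\mat B_{*,I^c}$, and let $\mat K$ be the kernel basis
used. The matrix $\mat K\mat B$ has rank $\#I$ and is zero outside the columns $I$.
Hence $\mat K\mat B_{*,I}$ is nonsingular, and
$\mat K\mat B_{*,I}\X_{I,J}=\mat K\mat C_{*,J}$.

(iii) Contract instead the independent columns $\mat C_{*,J}=\mat B\X_{*,J}$. The
matrix $\X_{*,J^c}-\X_{*,J}\X_{I,J}^{-1}\X_{I,J^c}$ is zero in the rows $I$ and
equals $\mat Y$ in the other rows. Multiplying it by $\mat K\mat B$ gives
$\mat K\mat C_{*,J^c}=\mat K\mat B_{*,I^c}\mat Y$. Finally,
$[\mat C_{*,J}\;\;\mat B_{*,I^c}]=\mat B\,[\X_{*,J}\;\;(\mat e_i)_{i\notin I}]$ is
nonsingular, so $\mat K\mat B_{*,I^c}$ is nonsingular by \eqref{eq:contract}.
\end{proof}

\begin{proposition}
\label{prop:square}
Given $\G\in\K[x]^{k\times k}$ and a degree bound $(\bu,\bv)$ for it, the rank
profile matrix of $\G$ can be computed deterministically in
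$\sO(k^{\omega-1}(|\bu|+|\bv|))$ operations.
\end{proposition}
\begin{proof}
We first build a fraction of small weight for $\G$, using the partial
linearization of \cite[Sec.\,6]{GSSV12}. Let $\delta=\lceil|\bv|/k\rceil$ and
$c_j=\lceil v_j/\delta\rceil$, so that $\sum_jc_j\le2k$. Write column $j$ of $\G$
as $\sum_{t=0}^{c_j}x^{t\delta}\mat g_{j,t}$, with $\deg\mat g_{j,t}<\delta$ for
$t<c_j$. The $i$th entry of $\mat g_{j,c_j}$ then has degree at most $u_i$. Form a
square matrix $\hat\G$ of size at most $3k$, with columns indexed by the pairs
$(j,t)$, as follows. Its first $k$ rows hold the vectors $\mat g_{j,t}$. For each
$(j,t)$ with $t\ge1$, it has an extra row with $1$ in column $(j,t)$, with
$-x^\delta$ in column $(j,t-1)$, and with zeros elsewhere.

The extra rows and the columns with $t\ge1$ form a unit triangular block. Adding
$x^{t\delta}$ times column $(j,t)$ to column $(j,0)$, for all $t\ge1$, turns the
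latter into column $j$ of $\G$ followed by zeros. So the Schur complement of this
block is $\G$. The fraction $[\hat\G\;\;\mat I]$ has weight at most
$|\bu|+3k\delta\le\Delta$, where $\Delta=|\bu|+6|\bv|$.
Lemma~\ref{lem:fraction}(iii) thus gives a fraction of weight at most $\Delta$ for
$\G$. By items (i) and (ii) of that lemma we get one for the submatrix of $\G$
located by its two rank profiles, which is nonsingular. By (R2), it suffices to
treat this submatrix.

Let then $\X$ be nonsingular of size $h$, given by a fraction of weight at most
$\Delta$. The case $h\le1$ is trivial. Otherwise, let
$J=\{1,\dots,\lfloor h/2\rfloor\}$, let $I$ be the row rank profile of $\X_{*,J}$,
and let $\mat Y$ be the Schur complement of $\X_{I,J}$. In each row outside $I$,
the entries in the columns $J$ can be cleared using \emph{earlier} rows of $I$.
After that, the block $I\times J^c$ can be cleared using the columns $J$, which
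precede the others. These operations preserve the ranks of all leading
submatrices. They leave $\X_{I,J}$ in the block $I\times J$, the matrix $\mat Y$ in
the block $I^c\times J^c$, and zeros elsewhere. The rank of a leading submatrix is
now the sum of the ranks of its parts in these two blocks. Hence the rank profile
matrix of $\X$ is made of those of $\X_{I,J}$ and $\mat Y$, placed in the same
blocks.

Both matrices are nonsingular. Lemma~\ref{lem:fraction} provides $I$, and
fractions of weight at most $\Delta$ for them, in $\sO(h^{\omega-1}\Delta)$
operations, and we recurse. There are $O(\log(2k))$ depths, and at each depth the
sizes sum to at most $k$. As $\omega-1\ge1$, the total cost is
$\sO(k^{\omega-1}\Delta)$.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{algo:rpm} cuts $\F$ into blocks on which the degree bound is uniform
up to a constant factor. From the rank profiles of the blocks, it derives sets of
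$\sO(r)$ rows and columns that contain the rank profiles of $\F$. All indices refer
to positions in $\F$, and a zero matrix has empty rank profiles.

\begin{algorithm}[ht]
\caption{\textsc{RankProfileMatrix}$(\F,\bu,\bv)$}
\label{algo:rpm}
\begin{algorithmic}[1]
\Require a nonzero $\F\in\K[x]^{m\times n}$, a degree bound $(\bu,\bv)$, and optionally $\rho\ge\rank\F$
\Ensure the rank profile matrix of $\F$
\State form the nonempty sets $R_a=\{i\mid2^a\le u_i<2^{a+1}\}$ and $C_b=\{j\mid2^b\le v_j<2^{b+1}\}$
\For{each pair $(a,b)$}
  \State $I_{a,b},J_{a,b}\gets$ row and column rank profiles of $\F_{R_a,C_b}$ \Comment{Theorem~\ref{thm:uniform}} \label{ln:blocks}
\EndFor
\For{each $a$} \label{ln:start}
  \State $J_a\gets\bigcup_bJ_{a,b}$
  \If{$\#R_a\le\#J_a$}
    \State $I_a\gets R_a$
  \Else
    \State $I_a\gets$ column rank profile of $(\F_{R_a,J_a})^{\mathsf T}$ \Comment{Theorem~\ref{thm:few}} \label{ln:strip}
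  \EndIf
\EndFor
\State $I\gets\bigcup_aI_a$ \label{ln:end}
\State obtain $J$ as in Lines~\ref{ln:start} to~\ref{ln:end}, with the roles of rows and columns exchanged
\State compute the rank profile matrix of $\F_{I,J}$ \Comment{Proposition~\ref{prop:square}} \label{ln:core}
\State \Return this matrix, placed in the block $I\times J$ of an $m\times n$ zero matrix
\end{algorithmic}
\end{algorithm}

To state the cost, let $\bar u_k$ be the average of the $k$ largest entries of
$\bu$, and define $\bar v_k$ in the same way.

\begin{theorem}
\label{thm:main}
Let $\K$ be any field, and let $\M$ be a multiplication time with exponent
$\omega$. Let $\F\in\K[x]^{m\times n}$ have rank $r\ge1$ and degree bound
$(\bu,\bv)$. Algorithm~\ref{algo:rpm} computes the rank profile matrix of $\F$
deterministically, with the following costs.
\begin{itemize}
\item[(i)] Given an integer $\rho$ with $r\le\rho\le\min(m,n)$, it uses
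  $\sO(\Cost_\rho)$ operations in $\K$, where
  \[
    \Cost_\rho=n|\bu|+m|\bv|
    +\rho^{\omega-1}\bigl(|\bu|+|\bv|+n\bar u_\rho+m\bar v_\rho\bigr).
  \]
\item[(ii)] Given no information on $r$, it uses $\sO(\Cost)$ operations in $\K$,
  where
  \[
    \Cost=\max_{r\le k\le m}\bar u_k\,\M(k,r,n)+\max_{r\le k\le n}\bar v_k\,\M(m,r,k)
    \;\le\;r^{\omega-2}(n|\bu|+m|\bv|).
  \]
\end{itemize}
For $\F$ of degree at most $d\ge1$, taking $u_i=d$ and $v_j=1$ gives the costs
$\sO((mn+(m+n)\rho^{\omega-1})d)$ and $\sO(\M(m,r,n)d)$, respectively.
\end{theorem}

The inequality in (ii) follows from (M1), since $k\bar u_k\le|\bu|$ and
$k\bar v_k\le|\bv|$. For this simpler estimate, no degree bound has to be supplied.
Let $\sigma(\F)$ be the minimum of $n|\bu|+m|\bv|$ over all degree bounds for $\F$.

\begin{corollary}
\label{cor:sigma}
Given only $\F\ne\mat0$, its rank profile matrix can be computed deterministically
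in $\sO(r^{\omega-2}\sigma(\F))$ operations, where $r=\rank\F$.
\end{corollary}
\begin{proof}
Give each row the price $n$ and each column the price $m$. For each $b\ge0$ with
$2^b\le\deg\F$, find a set of rows and columns that covers all entries of degree at
least $2^b$, with at most twice the least possible price. This is a weighted vertex
cover problem, for which a $2$-approximation takes linear time \cite{BE81}. Let
$u'_i$ be $1$ plus the sum of $2^{b+1}$ over the covers containing row $i$, and
define $v'_j$ likewise. Then $(\bu',\bv')$ is a degree bound.

Let $(\bu,\bv)$ attain $\sigma(\F)$. The rows with $2u_i\ge2^b$ and the columns with
$2v_j\ge2^b$ form a cover for the threshold $2^b$. Since
$\sum_{2^b\le2u_i}2\cdot2^{b+1}\le16u_i$, we get
$n|\bu'|+m|\bv'|\le2mn+16\sigma(\F)\le17\sigma(\F)$. Now apply
Theorem~\ref{thm:main}(ii).
\end{proof}

If $D$ and $D'$ are the sums of the degrees of the nonzero rows and of the nonzero
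columns, then $\sigma(\F)\le2mn+\min(nD,mD')$. So the corollary contains the bound
\eqref{eq:old}. For $m=n$, the generic determinant bound of \cite{GSSV12} is
$\Gamma=\max_\pi\sum_i\max(0,\deg\F_{i,\pi(i)})$, over all permutations $\pi$. By
Egerv\'ary's theorem \cite[Ch.\,17]{Sch03}, $\Gamma$ is the least value of
$|\bu|+|\bv|$ over nonnegative integer tuples with $\deg(\F_{i,j})\le u_i+v_j$.
Hence $n\Gamma\le\sigma(\F)\le n\Gamma+2n^2$, and $\sigma$ is a rectangular version
of this bound.

\subsection{Proof of correctness}

For each $b$, the matrices $\F_{R_a,C_b}$ and $\F_{R_a,J_{a,b}}$ have the same left
kernel. Intersecting over $b$, so do $\F_{R_a,*}$ and $\F_{R_a,J_a}$. By (R1), the
set $I_a$ therefore contains the row rank profile of $\F_{R_a,*}$, in both branches
of the test. A row that is independent of all earlier rows of $\F$ is in particular
independent of the earlier rows of its own set $R_a$. Thus $I$ contains the row rank
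profile of $\F$. Symmetrically, $J$ contains its column rank profile, and the output
is correct by (R2).

\subsection{Proof of complexity}

Let $m_a=\#R_a$ and $n_b=\#C_b$. Let $L\in O(\log(|\bu|+|\bv|))$ bound both the
number of sets $R_a$ and the number of sets $C_b$. Factors polynomial in $L$ can be
ignored. So can the cost $O(n|\bu|+m|\bv|)$ of reading $\F$, since
$n|\bu|+m|\bv|\le\Cost$ by (M1). As $u_i\ge2^a$ on $R_a$, we have
\begin{equation}
\label{eq:avg}
  2^a\min(m_a,k)\le k\bar u_k\qquad\text{for }1\le k\le m .
\end{equation}
In particular $2^am_a\le|\bu|$. We claim that
\begin{equation}
\label{eq:class}
  2^a\,\M\bigl(m_a,\min(m_a,r),n\bigr)\le\Cost .
\end{equation}
If $m_a\ge r$, this follows from $2^a\le\bar u_{m_a}$. If $m_a<r$, the left side is
$2^am_a\mu(m_a,n)\le r\bar u_r\mu(r,n)=\bar u_r\M(r,r,n)$.

\textbf{Line~\ref{ln:blocks}.} Consider a nonzero block, and assume $a\ge b$ by
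symmetry. It has degree less than $2^{a+2}$ and rank at most $\min(m_a,r)$. By
Theorem~\ref{thm:uniform}(ii) and \eqref{eq:class}, it costs $\sO(\Cost)$. If $\rho$
is given, we use instead Theorem~\ref{thm:uniform}(i) with the rank bound
$\rho'=\min(m_a,\rho)$. By \eqref{eq:avg},
\[
  2^a\bigl(m_an_b+(m_a+n_b){\rho'}^{\,\omega-1}\bigr)
  \le n|\bu|+\rho^{\omega-1}|\bu|+n\rho^{\omega-1}\bar u_\rho\le\Cost_\rho .
\]

\textbf{Line~\ref{ln:strip}.} Let $k=\#J_a$, which we may assume positive. Then
$k\le\min(Lr,n)$ and $k<m_a$. The matrix $(\F_{R_a,J_a})^{\mathsf T}$ has size
$k\times m_a$ and weight at most $2^{a+1}k+Lr\bar v_r$. Also
$\mu(k,m_a)\le\mu(Lr,m)\le L^2\mu(r,m)$. By Theorem~\ref{thm:few}, the cost is
\[
  \sO\bigl(2^a\M(m_a,k,k)+\bar v_r\M(m,r,r)\bigr).
\]
This is $\sO(\Cost)$ by \eqref{eq:class}, because $k\le L\min(m_a,r)$ and $k\le n$.
By (M1) it is also $\sO(r^{\omega-1}(|\bu|+m\bar v_r))$. The latter is
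$\sO(\Cost_\rho)$, because $r\le\rho$ and $r\bar v_r\le\rho\bar v_\rho$. The
computation of $J$ is symmetric.

\textbf{Line~\ref{ln:core}.} Each $I_a$ has at most $Lr$ elements, so
$\#I\le L^2r$, and likewise $\#J\le L^2r$. Make $\F_{I,J}$ square by appending zero
rows or columns, to which we give the degree bound $1$. The entries of the resulting
degree bound sum to $O(L^2r(\bar u_r+\bar v_r))$. By
Proposition~\ref{prop:square}, the cost is $\sO(r^\omega(\bar u_r+\bar v_r))$. The
terms $k=r$ in $\Cost$ show that this is $\sO(\Cost)$. It is also
$\sO(\rho^\omega(\bar u_\rho+\bar v_\rho))$, and hence $\sO(\Cost_\rho)$. This
completes the proof of Theorem~\ref{thm:main}.

\section{Topics for further research}

The gap between our two bounds comes entirely from Line~\ref{ln:test2} of
Algorithm~\ref{algo:profiles}, which verifies matrix products by computing them.
Some verification of this kind is unavoidable: the matrix
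$\left[\begin{smallmatrix}\mat I_r&\mat B\\ \mat A&\mat C\end{smallmatrix}\right]$
has rank $r$ exactly when $\mat C=\mat A\mat B$. We prove no lower bound, however.
When a rank bound is given, we do not know whether $(m+n)\rho^{\omega-1}$ can be
replaced by $\M(\rho,\rho,m+n)$.

Algorithm~\ref{algo:profiles} produces a basis of degree at most $d$ for the row
space over $\K(x)$. It would be interesting to obtain, within the same bounds, a
basis of the $\K[x]$-module generated by the rows, and its Popov form.

Finally, we made no attempt to limit logarithmic factors, and the fastest
rectangular products are of theoretical interest only. On the other hand,
Theorem~\ref{thm:uniform}(i) does not rely on fast matrix multiplication for its
gain. With $\omega=3$ and $m=n$ it gives $\sO((n^2+n\rho^2)d)$, against
$\sO(n^2rd)$ for \eqref{eq:old}. Whether it can be made competitive in practice is
open.

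\end{document}
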